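\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathcal{L}_2^0}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\bH}{\overline{\mathscr{H}}}
\newcommand{\bX}{\overline{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{\bf A Short Proof of the Relationship Between the Maximum Principle
and Dynamic Programming for Stochastic Evolution Equations with Random
Coefficients}
\author{Claude}
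\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider controlled stochastic evolution equations with a generalized
contraction semigroup and Lipschitz random coefficients. The coefficients and
the costs have bounded, uniformly continuous second derivatives in the state.
L\"u and Gao showed that, along an optimal trajectory, the negatives of the two
adjoint processes belong to the second-order superdifferential of the value
function and bound its subdifferential. We give a short proof of this theorem,
based on an exact formula for the increment of the cost. It uses neither the
correction terms of the second-order adjoint equation nor an It\^o formula for
that equation, and it yields a remainder bound with constants independent of
time. For a value function continuous in time, this bound also gives the
relationship in the time variable, at almost every time at which the optimal
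state lies in the domain of the generator. An example shows that it is not
enough for the adjoint state to lie in the domain of the adjoint generator.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 93E20.

\medskip
\noindent{\bf Key Words:} maximum principle; dynamic programming; stochastic
evolution equation; random coefficients; superdifferential.

\section{Introduction}

Pontryagin's maximum principle (PMP) describes an optimal control through
adjoint processes, and the dynamic programming principle (DPP) describes it
through the value function. One is therefore led to ask:

\smallskip
{\bf Problem (R).} What do the adjoint processes say about the derivatives of
the value function?
\smallskip

For ordinary differential equations, the answer goes back to \cite{PBGM} when
the value function is smooth and to \cite{BJ,CV} when it is not. Zhou
\cite{Zhou} treated the nonsmooth case for diffusions; see also
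\cite[Chapter 5]{YZ}. In infinite dimensions the second-order adjoint equation
takes values in a space of bounded operators, where the usual stochastic
calculus is not available. Chen and L\"u \cite{CL} dealt with this by the
relaxed transposition solutions of \cite{LZ14}. Stannat and Wessels \cite{SW}
used a mollified equation for an integral kernel. Hu, Liu and Tang \cite{HLT},
who allow recursive costs in a coercive variational setting, proved an It\^o
formula for an operator-valued backward integral equation. L\"u and Gao
\cite{LG} extended the approach of \cite{CL} to random coefficients.

The purpose of this paper is to give a simpler proof of the main theorem of
\cite{LG}, the nonsmooth relationship in the spatial variable
\cite[Theorem 3.3]{LG}. The proof in \cite{LG} expands the perturbed state
equation twice, to first and to second order, and inserts the resulting
remainders into the two adjoint equations. The full transposition identity must
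then be used under conditional probabilities, and seven error estimates follow.
Our proof has three ingredients.
\begin{enumerate}
\item The first-order adjoint equation, paired with the unexpanded difference
of two trajectories, expresses the increment of the cost exactly.
\item Taylor's formula is applied to the two scalar functions in that
expression, the Hamiltonian and the terminal cost.
\item In the resulting quadratic form, the difference of trajectories is
replaced by the solution of the homogeneous linearized equation. The error is
cubic, and the form becomes $\la P(t)z,z\ra$, where $P$ is the second-order
adjoint process and $z$ is the initial displacement.
\end{enumerate}
Thus $P$ enters at the single time $t$, and its dynamics play no role. The
outcome is one inequality, \eqref{main}, valid for all $z$. The relationship in
the time variable is deduced from that inequality, with no second perturbation
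analysis.

Each ingredient has a history. Bounding the value function by the cost of the
frozen optimal control is the method of \cite{Zhou}. The exact increment formula
is the computation behind the classical sufficiency theorems \cite{Man,Bis}.
The description of $P$ by a quadratic form in the homogeneous linearized flow is
due to Du and Meng \cite{DM} and to Fuhrman, Hu and Tessitore \cite{FHT}. The
closest earlier argument is in \cite{HLT}, where a comparison with the
homogeneous equation is used to prove the It\^o formula
\cite[Theorem 3.1]{HLT}. We make that comparison directly in the cost, so that
neither the It\^o formula nor a second-order variational equation is needed.
For related descriptions of the adjoint processes as derivatives of a frozen
cost in finite dimensions, see \cite{DH,RF}.

\medskip
We now fix the notation. Let $H$ and $\widetilde H$ be real separable Hilbert
spaces. Let $\HS$ be the space of Hilbert--Schmidt operators from
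$\widetilde H$ to $H$, and $\cS(H)$ the space of bounded self-adjoint operators
on $H$. Norms and inner products are written $|\cdot|$ and $\la\cdot,\cdot\ra$.
On a complete probability space, let $W$ be a cylindrical Brownian motion in
$\widetilde H$, with augmented natural filtration $\{\cF_t\}_{t\in[0,T]}$ and
progressive $\sigma$-algebra $\mathscr P$. Put $\E_t=\E(\cdot\,|\cF_t)$. Let $A$
generate a $C_0$-semigroup $S$ on $H$ with $|S(s)|\le e^{cs}$ for some $c\in\R$.
Fix a countable $\mathbb Q$-linear subspace $H_0\subset D(A)$ that is dense in
$H$. Let $U$ be a closed bounded subset of a separable Hilbert space, and
$\cU[t,\tau]$ the set of progressive $U$-valued processes on $[t,\tau]$.

For $\eta\in L^2_{\cF_t}(\Omega;H)$ and $u\in\cU[t,T]$, let
$X=X(\cdot\,;t,\eta,u)$ be the mild solution of
\begin{equation}\label{state}
dX=\big(AX+a(r,X,u)\big)\,dr+b(r,X,u)\,dW(r)\quad\text{on }(t,T],
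\qquad X(t)=\eta,
\end{equation}
and put
\[
\cJ(t,\eta;u)=\E_t\Big[\int_t^T f(r,X(r),u(r))\,dr+h(X(T))\Big].
\]
Here $a,b,f,h$ take values in $H,\HS,\R,\R$ respectively and depend on
$\omega$. The letter $C$ denotes deterministic constants, independent of $t$.
We assume the following throughout.

\smallskip\noindent
{\bf (H)} {\it The maps $a,b,f$ are
$\mathscr P\otimes\mathcal B(H)\otimes\mathcal B(U)$-measurable, and $h$ is
$\cF_T\otimes\mathcal B(H)$-measurable. Each $\phi\in\{a,b,f,h\}$ is $C^2$ in
$x$. For some modulus of continuity $\varpi$, uniformly in the other variables,
\[
|a_x(x)|+|b_x(x)|+|\phi(0)|+|\phi_x(0)|+|\phi_{xx}(x)|\le C,\qquad
|\phi_{xx}(x)-\phi_{xx}(x')|\le\varpi(|x-x'|).
\]}

\noindent
Since $U$ is bounded, {\bf (H)} follows from the assumptions (S1)--(S3) of
\cite{LG}.

\smallskip
{\bf Problem (OP).} Given $X_0\in H$, minimize $\cJ(0,X_0;u)$ over
$u\in\cU[0,T]$.
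\smallskip

A minimizer $\bar u$ and its state $\bX$ form an {\it optimal pair}.

Section \ref{sec-dpp} proves the facts about the value function that we need,
including the DPP \cite[Theorem 2.2]{LG}. Section \ref{sec-rel} proves the main
result, Theorem \ref{th-space}, and then the relationship in the time variable.
In \cite[Theorem 3.4]{LG} the latter is stated under either of two domain
conditions. We prove it under the first, and under a strengthened form of the
second. Section \ref{sec-ex} shows that it is false under the second as stated.
The Appendix constructs a weakly continuous version of $P$, which is needed only
for the time variable and for choosing one null set for all $t$. The stochastic
Hamilton--Jacobi--Bellman equation and the smooth case in \cite{LG} are not
discussed.

\section{Dynamic programming for Problem (OP)}\label{sec-dpp}

\subsection{Preliminaries}

When the initial time $t$ is understood, write
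$\|\varphi\|_k=\big(\E_t\sup_{t\le r\le T}|\varphi(r)|^k\big)^{1/k}$.
Let $k\ge2$, and let $\varphi\in L^k(\Omega;C([t,T];H))$ be a mild solution of
\begin{equation}\label{lin}
d\varphi=(A\varphi+\alpha)\,dr+\beta\,dW(r).
\end{equation}
We use the standard moment estimate: for a continuous adapted process $g\ge0$,
\begin{equation}\label{moment}
|\alpha|+|\beta|\le C(|\varphi|+g)\quad\Longrightarrow\quad
\|\varphi\|_k\le C_k\big(|\varphi(t)|+\|g\|_k\big)\quad\text{a.s.}
\end{equation}
It follows by applying the maximal inequality for stochastic convolutions
\cite[Theorem 3.18]{LZ21} and Gronwall's lemma to $\mathbf 1_G\varphi$, for
$G\in\cF_t$. Equation \eqref{state} has a unique mild solution, which lies in
$L^k(\Omega;C([t,T];H))$ if $\eta\in L^k$ \cite[Theorem 3.21]{LZ21}. By
\eqref{moment}, two solutions $X,X'$ with the same control and initial values
$\eta,\eta'$ satisfy
\begin{equation}\label{flow}
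\|X\|_k\le C_k(1+|\eta|),\qquad \|X-X'\|_k\le C_k|\eta-\eta'|.
\end{equation}

\subsection{The value function and the DPP}

Put $\mathbb V(t,\eta)=\essinf_{u\in\cU[t,T]}\cJ(t,\eta;u)$. By {\bf (H)},
\eqref{flow} and the Cauchy--Schwarz inequality, the bounds
\begin{equation}\label{lip}
|\mathbb V(t,\eta)|\le C(1+|\eta|^2),\qquad
|\mathbb V(t,\eta)-\mathbb V(t,\eta')|
\le C(1+|\eta|+|\eta'|)\,|\eta-\eta'|\quad\text{a.s.}
\end{equation}
hold for every $\cJ(t,\cdot\,;u)$ in place of $\mathbb V(t,\cdot)$, and hence
for $\mathbb V(t,\cdot)$. Thus, almost surely, the map
$H_0\ni x\mapsto\mathbb V(t,x)$ extends to a locally Lipschitz function
$V(t,\cdot)$ on $H$. This is the {\it value function}.

We say that $V$ is {\it continuous in time} if each process $V(\cdot,x)$ has a
continuous version, as is assumed in \cite[Theorems 3.3 and 3.4]{LG}. In that
case \eqref{lip}, for $\eta,\eta'\in H_0$, passes from rational $t$ to all $t$
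outside one null set. So $V$ has a version that is jointly continuous in
$(t,x)$, and we use it.

\begin{proposition}\label{pr-dpp}
Let {\bf (H)} hold, let $0\le t\le\tau\le T$, and let
$\eta\in L^2_{\cF_t}(\Omega;H)$. The following hold almost surely.
\begin{enumerate}
\item[(i)] $V(t,\eta)=\mathbb V(t,\eta)$.
\item[(ii)] With $X=X(\cdot\,;t,\eta,u)$,
\[
V(t,\eta)=\essinf_{u\in\cU[t,\tau]}
\E_t\Big[\int_t^\tau f(r,X,u)\,dr+V(\tau,X(\tau))\Big].
\]
\item[(iii)] If $(\bX,\bar u)$ is an optimal pair, then
$V(t,\bX(t))=\cJ(t,\bX(t);\bar u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Outside one null set, \eqref{lip} holds with $\eta'=x$ for all $x\in H_0$.
Fix $\omega$ and let $x\to\eta(\omega)$.

(ii) Let $u\oplus v$ be the concatenation of $u\in\cU[t,\tau]$ and
$v\in\cU[\tau,T]$. Uniqueness for \eqref{state} gives
\begin{equation}\label{concat}
\cJ(t,\eta;u\oplus v)
=\E_t\Big[\int_t^\tau f(r,X,u)\,dr+\cJ(\tau,X(\tau);v)\Big].
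\end{equation}
Together with (i), this proves ``$\ge$''. The family
$\{\cJ(\tau,X(\tau);v)\}_v$ is closed under pairwise minima: given two controls,
use the first on the $\cF_\tau$-measurable set where its cost is smaller, and
the second elsewhere. Hence $\cJ(\tau,X(\tau);v_n)\downarrow V(\tau,X(\tau))$
for some sequence $v_n$ \cite[Theorem A.3]{KS}. Dominated convergence in
\eqref{concat} proves ``$\le$''.

(iii) We have $V(t,\bX(t))\le\cJ(t,\bX(t);\bar u)$ by (i). The two sides have
the same expectation, since (ii), \eqref{concat} and optimality give
\[
\E V(t,\bX(t))\ge V(0,X_0)-\E\int_0^t f(r,\bX,\bar u)\,dr
=\E\cJ(t,\bX(t);\bar u).\qedhere
\]
\end{proof}

\section{Relationships between PMP and DPP}\label{sec-rel}

Fix an optimal pair $(\bX,\bar u)$ and put $\Lambda(t)=1+|\bX(t)|$. A bar over a
function denotes evaluation along this pair. For example,
$\bar a_x(r)=a_x(r,\bX(r),\bar u(r))$ and $\bar h_x=h_x(\bX(T))$.

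\subsection{The adjoint processes}

The first-order adjoint pair $(p,q)$ is the mild solution of
\begin{equation}\label{adj1}
dp=-\big(A^*p+\bH_x\big)\,dr+q\,dW(r),\qquad p(T)=-\bar h_x,
\end{equation}
where
\[
\sH(r,x)=\la p(r),a(r,x,\bar u(r))\ra+\la q(r),b(r,x,\bar u(r))\ra
-f(r,x,\bar u(r)).
\]
We use the basic theory of this linear equation; see \cite{HP} and
\cite[Chapter 4]{LZ21}. It has a unique adapted solution with
$p\in L^2(\Omega;C([0,T];H))$ and $q\in L^2((0,T)\times\Omega;\HS)$, and
\begin{equation}\label{pq}
\E_t\int_t^T\big(|p|^2+|q|^2\big)\,dr
\le C\,\E_t\Big[|\bar h_x|^2+\int_t^T|\bar f_x|^2dr\Big]\le C\Lambda(t)^2 .
\end{equation}
If $\varphi$ solves \eqref{lin} with square integrable data, the product rule
gives, for $t\le\tau\le T$,
\begin{equation}\label{dual}
\E_t\la p(\tau),\varphi(\tau)\ra-\la p(t),\varphi(t)\ra
=\E_t\int_t^\tau\big(\la p,\alpha\ra+\la q,\beta\ra-\la\bH_x,\varphi\ra\big)\,dr.
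\end{equation}
As before, these conditional forms follow from the unconditional ones on
multiplying the data by $\mathbf 1_G$, $G\in\cF_t$.

The second-order adjoint equation is, formally,
\[
dP=-\big[(A+\bar a_x)^*P+P(A+\bar a_x)+\bar b_x^*P\bar b_x
+\bar b_x^*Q+Q\bar b_x+\bH_{xx}\big]dr+Q\,dW(r),\quad P(T)=-\bar h_{xx}.
\]
For $\zeta\in L^4_{\cF_t}(\Omega;H)$, let $y=y^{t,\zeta}$ be the mild solution of
\begin{equation}\label{hom}
dy=(A+\bar a_x)y\,dr+\bar b_x\,y\,dW(r),\qquad y(t)=\zeta,
\end{equation}
and define the symmetric bilinear form
\[
B_t(\varphi,\psi)=\int_t^T\la\bH_{xx}\varphi,\psi\ra\,dr
-\la\bar h_{xx}\varphi(T),\psi(T)\ra .
\]
A relaxed transposition solution $(P,Q^{(\cdot)},\widehat Q^{(\cdot)})$ is
defined by an identity for pairs of solutions of \eqref{hom} with arbitrary
forcing terms added \cite[Definition 3.1]{LG}. We need only the case of zero
forcing. It says that $P(t)\zeta\in L^{4/3}_{\cF_t}(\Omega;H)$ and
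\begin{equation}\label{transp}
\E\la P(t)\zeta,\zeta'\ra=\E B_t(y^{t,\zeta},y^{t,\zeta'}),
\qquad t\in[0,T],\quad \zeta,\zeta'\in L^4_{\cF_t}(\Omega;H).
\end{equation}
This identity determines $P(t)\zeta$. Since $|\bH_{xx}|\le C(1+|p|+|q|)$,
H\"older's inequality, \eqref{pq} and \eqref{moment} give
\begin{equation}\label{B}
\E_t|B_t(\varphi,\psi)|\le C\Lambda(t)\|\varphi\|_4\|\psi\|_4,
\qquad \|y^{t,\zeta}\|_4\le C|\zeta|.
\end{equation}
The next lemma, which is the representation of \cite[Theorem 2.5]{DM} in our
setting, gives $P(t,\omega)$ a meaning at every fixed time.

\begin{lemma}\label{lm-P}
For each $t$, the operator $P(t)$ determined by \eqref{transp} is the pointwise
action of a weakly $\cF_t$-measurable $\cS(H)$-valued random variable, again
denoted by $P(t)$. It satisfies $|P(t)|\le C\Lambda(t)$ and
\begin{equation}\label{rep}
\la P(t)\zeta,\zeta'\ra=\E_tB_t(y^{t,\zeta},y^{t,\zeta'})\quad\text{a.s.},
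\qquad\zeta,\zeta'\in L^4_{\cF_t}(\Omega;H).
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{rep} is symmetric and bilinear, and by \eqref{B} it is
bounded by $C\Lambda(t)|\zeta||\zeta'|$. Its restriction to $H_0\times H_0$
therefore defines, almost surely, an element of $\cS(H)$ of norm at most
$C\Lambda(t)$. Its values at $(\zeta,\zeta')$ and at $(x,x')\in H_0\times H_0$
differ by at most $C\Lambda(t)(|\zeta-x||\zeta'|+|x||\zeta'-x'|)$. Letting
$(x,x')\to(\zeta(\omega),\zeta'(\omega))$ shows that this element satisfies
\eqref{rep}, and hence \eqref{transp}.
\end{proof}

\subsection{Differentials in the spatial variable}

The superdifferential $D_x^{2,+}V(t,x)$ is the set of
$(\tilde p,\tilde P)\in H\times\cS(H)$ such that
\[
V(t,x+z)-V(t,x)\le\la\tilde p,z\ra+\tfrac12\la\tilde Pz,z\ra+o(|z|^2)
\quad\text{as }z\to0 .
\]
The subdifferential $D_x^{2,-}V(t,x)$ is defined by the reverse inequality. Both
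are taken for fixed $\omega$. Intervals in $\cS(H)$ refer to the usual order of
self-adjoint operators.

\begin{theorem}\label{th-space}
Let {\bf (H)} hold, and let $(\bX,\bar u)$ be an optimal pair with adjoint
processes $(p,q)$ and $P$. For every $\e>0$ there is a constant $C_\e$ such
that, for every $t\in[0,T]$, almost surely and for all $z\in H$,
\begin{equation}\label{main}
V(t,\bX(t)+z)-V(t,\bX(t))\le-\la p(t),z\ra-\tfrac12\la P(t)z,z\ra
+\Lambda(t)\big(\e|z|^2+C_\e|z|^3\big).
\end{equation}
Consequently, for every $t\in[0,T]$, almost surely,
\begin{align}
\{-p(t)\}\times[-P(t),\infty)&\subset D_x^{2,+}V(t,\bX(t)),\label{super}\\
D_x^{2,-}V(t,\bX(t))&\subset\{-p(t)\}\times(-\infty,-P(t)].\label{sub}
\end{align}
If $V$ is continuous in time and $P$ is the version given by Proposition
\ref{pr-cont}, the exceptional null set can be chosen independently of $t$.
\end{theorem}

\begin{proof}
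Fix $t\in[0,T]$ and $z\in H$. Put
\[
X=X(\cdot\,;t,\bX(t)+z,\bar u),\qquad \xi=X-\bX,\qquad
\Delta=\cJ(t,\bX(t)+z;\bar u)-\cJ(t,\bX(t);\bar u).
\]
By Proposition \ref{pr-dpp} (i) and (iii), the left side of \eqref{main} is at
most $\Delta$. By \eqref{flow}, $\|\xi\|_k\le C_k|z|$ for all $k\ge2$. For
$\phi=a,b,\sH,h$ let
\[
R_\phi=\phi(X)-\phi(\bX)-\phi_x(\bX)\xi ,
\]
where the control is $\bar u$, and the time is $T$ if $\phi=h$.

\smallskip
{\bf Step 1. The exact increment.}
The process $\xi$ solves \eqref{lin} with $\alpha=a(X)-\bar a$ and
$\beta=b(X)-\bar b$. By the definition of $\sH$, identity \eqref{dual} reads
\[
-\E_t\la\bar h_x,\xi(T)\ra-\la p(t),z\ra
=\E_t\int_t^T\big(R_{\sH}+f(X)-\bar f\big)\,dr .
\]
Equivalently,
\begin{equation}\label{exact}
\Delta=-\la p(t),z\ra+\E_t\Big[R_h-\int_t^TR_{\sH}\,dr\Big].
\end{equation}

{\bf Step 2. Taylor's formula.}
The second derivatives of $\phi=a,b,f,h$ are bounded and uniformly continuous,
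so $|\phi_{xx}(x)-\phi_{xx}(x')|\le\e+C_\e|x-x'|$. The same bound holds for
$\sH_{xx}$ with the factor $1+|p|+|q|$. Hence the bracket in \eqref{exact}
differs from $-\frac12B_t(\xi,\xi)$ by at most
\[
\Big(1+\int_t^T(1+|p|+|q|)\,dr\Big)\sup_{[t,T]}\big(\e|\xi|^2+C_\e|\xi|^3\big).
\]
The Cauchy--Schwarz inequality and \eqref{pq} give
\begin{equation}\label{taylor}
\big|\Delta+\la p(t),z\ra+\tfrac12\E_tB_t(\xi,\xi)\big|
\le C\Lambda(t)\big(\e|z|^2+C_\e|z|^3\big).
\end{equation}

{\bf Step 3. Linearization.}
Let $y=y^{t,z}$. The process $\xi-y$ starts from $0$ and solves \eqref{lin} with
$\alpha=\bar a_x(\xi-y)+R_a$ and $\beta=\bar b_x(\xi-y)+R_b$. Since
$|R_a|+|R_b|\le C|\xi|^2$, estimate \eqref{moment} gives
$\|\xi-y\|_4\le C\|\xi\|_8^2\le C|z|^2$. By \eqref{rep} and \eqref{B},
\begin{equation}\label{linear}
\big|\E_tB_t(\xi,\xi)-\la P(t)z,z\ra\big|
=\big|\E_tB_t(\xi-y,\xi+y)\big|\le C\Lambda(t)|z|^3 .
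\end{equation}

{\bf Step 4. Conclusion.}
After renaming $\e$ and $C_\e$, \eqref{taylor} and \eqref{linear} prove
\eqref{main} almost surely for the fixed $z$. Discard one null set for all
$z\in H_0$ and all rational $\e>0$. Both sides of \eqref{main} are continuous in
$z$, so it then holds for all $z\in H$. As $\e$ is arbitrary,
$(-p(t),-P(t))\in D_x^{2,+}V(t,\bX(t))$, and \eqref{super} follows.

If $(\tilde p,\tilde P)\in D_x^{2,-}V(t,\bX(t))$, subtracting the two defining
inequalities gives
\[
\la\tilde p+p(t),z\ra+\tfrac12\la(\tilde P+P(t))z,z\ra\le o(|z|^2).
\]
Take $z=\lambda x$ and let $\lambda\to0$ from both sides. We obtain first
$\tilde p=-p(t)$ and then $\tilde P\le-P(t)$, which is \eqref{sub}.

Under the hypotheses of the last assertion, both sides of \eqref{main} are also
continuous in $t$. It then suffices to discard the null sets belonging to
rational $t$.
\end{proof}

\subsection{Differentials in the time variable}

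Suppose that $V$ is continuous in time. As in \cite{LG}, let
$D^{1,+}_{t+}V(t,x)$ be the set of $\rho\in\R$ such that
\[
\limsup_{\delta\downarrow0}\ \delta^{-1}\big(\E_tV(t+\delta,x)-V(t,x)\big)\le\rho .
\]
Here $\E_tV(s,x)$ denotes the version that is jointly continuous in $(s,x)$. It
is obtained by conditioning the $C([0,T])$-valued random variables $V(\cdot,x)$,
$x\in H_0$, and extending by \eqref{lip}. The argument for Proposition
\ref{pr-dpp} (i) shows that its value at $x=\bX(t)$ is $\E_t[V(s,\bX(t))]$. By
continuity, $\delta$ may be restricted to the rationals, and we do so in all
limits below. Put
\[
\mathcal H(t)=\bH(t)-\tfrac12\la P(t)\bar b(t),\bar b(t)\ra,\qquad
d_\delta=S(\delta)\bX(t)-\bX(t).
\]
The first quantity is $\mathcal H(t,\bX(t),\bar u(t))$ in the notation of
\cite{LG}.

\begin{theorem}\label{th-time}
Let {\bf (H)} hold, let $(\bX,\bar u)$ be an optimal pair, and let $V$ be
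continuous in time.
\begin{enumerate}
\item[(i)] For almost every $t$, almost surely on $\{\bX(t)\in D(A)\}$,
\[
\la A\bX(t),p(t)\ra+\mathcal H(t)\in D^{1,+}_{t+}V(t,\bX(t)).
\]
\item[(ii)] Suppose that $p\in L^2((0,T)\times\Omega;D(A^*))$. Then for almost
every $t$, almost surely on $\{|d_\delta|^2=o(\delta)\}$,
\[
\la\bX(t),A^*p(t)\ra+\mathcal H(t)\in D^{1,+}_{t+}V(t,\bX(t)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the version of $P$ from Proposition \ref{pr-cont}. The symbols $O$ and
$o$ are meant almost surely, with constants that may depend on $(t,\omega)$.

\smallskip
{\bf Step 1. Choice of $t$.}
Let $g$ be a progressive process with values in a separable Hilbert space, and
suppose that $\E\int_0^T|g|^{k'}dr<\infty$ with $k'>k\ge1$. Then, for almost
every $t$,
\begin{equation}\label{leb}
\E_t\int_t^{t+\delta}|g(r)-g(t)|^k\,dr=o(\delta).
\end{equation}
Without $\E_t$, this follows from the theorems of Lebesgue and Fubini. Moreover,
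$\sup_\delta\delta^{-1}\int_t^{t+\delta}|g|^kdr$ is integrable for almost every
$t$, by the Hardy--Littlewood maximal inequality in $L^{k'/k}$. So conditional
dominated convergence gives \eqref{leb}. Fix $t<T$ at which \eqref{leb} holds
for $(g,k)=(\bH,1)$, $(\bH_x,4/3)$ and $(\bar b,4)$. In case (ii), require also
that $p(t)\in D(A^*)$ a.s.\ and that \eqref{leb} hold for $(A^*p,1)$.

\smallskip
{\bf Step 2. Application of Theorem \ref{th-space}.}
Put $\tau=t+\delta$, $Z(r)=\bX(r)-S(r-t)\bX(t)$ and
$\zeta=\bX(\tau)-\bX(t)=Z(\tau)+d_\delta$. By Proposition \ref{pr-dpp} (iii) and
\eqref{concat},
\[
V(t,\bX(t))=\E_t\Big[\int_t^\tau\bar f\,dr+V(\tau,\bX(\tau))\Big].
\]
Since \eqref{main} holds for all $z$ at once, we may use it at time $\tau$ with
$z=-\zeta$. We also apply \eqref{dual} to $Z$, which solves \eqref{lin} with
$\alpha=\bar a$, $\beta=\bar b$ and $Z(t)=0$. This gives
\begin{equation}\label{time}
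\begin{aligned}
\E_tV(\tau,\bX(t))-V(t,\bX(t))\le{}&\la\E_tp(\tau),d_\delta\ra
+\E_t\int_t^\tau\big(\bH-\la\bH_x,Z\ra\big)\,dr\\
&-\tfrac12\E_t\la P(\tau)\zeta,\zeta\ra
+\E_t\big[\Lambda(\tau)(\e|\zeta|^2+C_\e|\zeta|^3)\big].
\end{aligned}
\end{equation}
The Burkholder--Davis--Gundy inequality gives
$\E_t\int_t^\tau|Z|^4dr=O(\delta^3)$. By \eqref{leb} and H\"older's inequality,
the integral term in \eqref{time} is therefore $\delta\bH(t)+o(\delta)$.

\smallskip
{\bf Step 3. The quadratic term.}
We work on the event $\{|d_\delta|^2=o(\delta)\}$, which contains
$\{\bX(t)\in D(A)\}$. Let $\Gamma=\delta^{-1/2}\int_t^\tau\bar b(t)\,dW(r)$.
Given $\cF_t$, this is a centered Gaussian vector with covariance
$\bar b(t)\bar b(t)^*$. We have
\[
\zeta-\sqrt\delta\,\Gamma=d_\delta+\int_t^\tau S(\tau-r)\bar a(r)\,dr
+\int_t^\tau\big(S(\tau-r)\bar b(r)-\bar b(t)\big)\,dW(r),
\]
and $S(s)\bar b(t)\to\bar b(t)$ in $\HS$ as $s\downarrow0$. So the
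Burkholder--Davis--Gundy inequality and \eqref{leb} give
$\E_t|\zeta-\sqrt\delta\,\Gamma|^4=o(\delta^2)$. It follows that the last term of
\eqref{time} is $\e\,O(\delta)+C_\e\,O(\delta^{3/2})$. Since
$|P(\tau)|\le C\Lambda(\tau)$, it also follows that
\[
\E_t\la P(\tau)\zeta,\zeta\ra=\delta\la P(t)\bar b(t),\bar b(t)\ra
+\delta\,\E_t\la(P(\tau)-P(t))\Gamma,\Gamma\ra+o(\delta).
\]
Let $\Pi_n$ be finite rank orthogonal projections increasing to the identity.
Then
\begin{align*}
\E_t\big|\la(P(\tau)-P(t))\Gamma,\Gamma\ra\big|\le{}&
C|\bar b(t)|^2\big(\E_t|\Pi_n(P(\tau)-P(t))\Pi_n|^2\big)^{1/2}\\
&+C\Lambda(t)\,|\bar b(t)|\,|(I-\Pi_n)\bar b(t)|.
\end{align*}
For fixed $n$, the first term tends to $0$ with $\delta$, by weak continuity and
dominated convergence. The second tends to $0$ as $n\to\infty$. Inserting these
estimates in \eqref{time} and letting $\e\downarrow0$, we obtain
\[
\limsup_{\delta\downarrow0}\ \delta^{-1}
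\big(\E_tV(\tau,\bX(t))-V(t,\bX(t))-\la\E_tp(\tau),d_\delta\ra\big)
\le\mathcal H(t).
\]

{\bf Step 4. The term containing $A$.}
It remains to find the limit of $\delta^{-1}\la\E_tp(\tau),d_\delta\ra$. In case
(i), $\delta^{-1}d_\delta\to A\bX(t)$, and $\E_tp(\tau)\to p(t)$ by dominated
convergence. The limit is $\la p(t),A\bX(t)\ra$.

In case (ii), $p$ is a strong solution of \eqref{adj1}, so that
$\E_tp(\tau)-p(t)=-\E_t\int_t^\tau(A^*p+\bH_x)\,dr=O(\delta)$ by \eqref{leb}.
Since $d_\delta\to0$,
\[
\delta^{-1}\la\E_tp(\tau),d_\delta\ra
=\delta^{-1}\la S(\delta)^*p(t)-p(t),\bX(t)\ra+o(1)
\longrightarrow\la A^*p(t),\bX(t)\ra.\qedhere
\]
\end{proof}

\section{An illustrative example}\label{sec-ex}

In \cite[Theorem 3.4]{LG}, the conclusion of Theorem \ref{th-time} (ii) is
asserted under the sole condition $p(t)\in D(A^*)$. The following transport
equation shows that this condition is not sufficient.

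Let $H=L^2(\R)$, let $S(s)x=x(\cdot-s)$, and let $X_0=\mathbf 1_{[0,1]}$. Let $U$
be a single point, and take
\[
a=0,\qquad b=0,\qquad f=0,\qquad h(x)=|x-S(T)X_0|^2 .
\]
Both {\bf (H)} and the assumptions (S1)--(S3) of \cite{LG} hold. Since $S$ is
unitary,
\[
\bX(t)=\mathbf 1_{[t,t+1]},\qquad V(t,x)=|x-\bX(t)|^2,\qquad
p=0,\qquad q=0,\qquad P=-2I.
\]
Thus $V$ is continuous, $p(t)\in D(A^*)$ for every $t$, and
$\la\bX(t),A^*p(t)\ra+\mathcal H(t)=0$. On the other hand,
\[
V(t+\delta,\bX(t))-V(t,\bX(t))=|d_\delta|^2=2\delta,
\qquad 0<\delta\le\min\{1,T-t\}.
\]
Hence $D^{1,+}_{t+}V(t,\bX(t))=[2,\infty)$ for every $t<T$, and this set does
not contain $0$. The example also shows that $o(\delta)$ cannot be replaced by
$O(\delta)$ in Theorem \ref{th-time} (ii).

\section{Appendix}

Continuity in the mean of $t\mapsto\la P(t)x,x'\ra$ is known in the variational
setting; see \cite[Theorem 2.5]{DM} and \cite[Proposition 2.3]{HLT}. We need
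continuity of the paths. The proof below does not use Theorems \ref{th-space}
and \ref{th-time}.

\begin{proposition}\label{pr-cont}
Under {\bf (H)}, the process $P$ of Lemma \ref{lm-P} has a version such that,
almost surely, $|P(t)|\le C\Lambda(t)$ for all $t$ and
$t\mapsto\la P(t)x,x'\ra$ is continuous for all $x,x'\in H$.
\end{proposition}

\begin{proof}
Fix $x\in H_0$ and write $y^s=y^{s,x}$. For $r\ge s$, the restriction of $y^s$ to
$[r,T]$ is $y^{r,y^s(r)}$. So \eqref{rep} gives, almost surely,
\[
\la P(r)y^s(r),y^s(r)\ra
=\E_rB_s(y^s,y^s)-\int_s^r\la\bH_{xx}y^s,y^s\ra\,d\sigma=:m^s(r).
\]
Martingales of a Brownian filtration have continuous versions, so we may take
$m^s$ continuous.

For $n\ge1$ and $0\le j\le 2^n-2$, put $\delta_n=2^{-n}T$ and
$I_{n,j}=[j\delta_n,(j+2)\delta_n]$. Since $x\in D(A)$, the mild form of
\eqref{hom} and the maximal inequality give
$\E\sup_{I_{n,j}}|y^{j\delta_n}-x|^4\le C_x\delta_n^2$. Therefore
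$\theta_n=\max_j\sup_{I_{n,j}}|y^{j\delta_n}-x|$ satisfies
$\sum_n\E\theta_n^4<\infty$, and $\theta_n\to0$ almost surely.

Let $\mathcal T\subset[0,T]$ be countable. Almost surely, for all $n$, $j$ and
$r\in\mathcal T\cap I_{n,j}$,
\[
\big|\la P(r)x,x\ra-m^{j\delta_n}(r)\big|
\le C\theta_n(2|x|+\theta_n)\sup_{[0,T]}\Lambda .
\]
Any two points at distance at most $\delta_n$ lie in a common $I_{n,j}$, and for
each $n$ there are finitely many continuous functions $m^{j\delta_n}$. Hence
$r\mapsto\la P(r)x,x\ra$ is almost surely uniformly continuous on $\mathcal T$.
By the bound $|P(r)|\le C\Lambda(r)$, density of $H_0$ and polarization, the same
holds for all the functions $\la P(\cdot)x,x'\ra$, $x,x'\in H$, outside one null
set.

Taking $\mathcal T=\mathbb Q\cap[0,T]$, we obtain a weakly continuous extension
to $[0,T]$, which satisfies the same bound. Adding a given $t$ to $\mathcal T$
shows that this extension equals $P(t)$ almost surely.
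\end{proof}

\end{document}
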